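# A Short Proof of the Gose–Denton Bounds for Two-Stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected recourse cost of a two-stage stochastic linear program can be approximated by partitioning the support of the data and choosing representative outcomes for each cell. Gose and Denton bounded the resulting error from above and below. All second stage coefficients may be random, provided that optimal primal and dual solutions have finite bounds on each cell and specified components of the representatives are conditional means. This article proves their result, with the same error terms, for integrable data. One three-line computation compares the optimal values of two linear programs. Comparing an outcome with a representative gives the upper bound, and exchanging their roles gives the lower bound. The comparison is a classical idea from sensitivity analysis, and the only optimization theorem it needs is linear programming duality.

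## 1 Introduction

A stochastic program with too many scenarios to solve directly is often replaced by one with a single scenario for each cell of a partition of the support. If the error can be bounded, the partition can be refined until the bound is acceptable, an approach that goes back to [1].

The main theoretical result of Gose and Denton [2, Proposition 1] is such an error bound. It allows random costs, right hand sides, and technology and recourse matrices. It requires finite bounds on optimal primal and dual solutions in each cell. The representatives must carry the conditional mean right hand side and technology matrix for the lower bound, and the conditional mean cost for the upper bound. Their other components are free. The proof in [2] treats the two bounds separately, with a chain of integral relations for each.

This article replaces both chains with one inequality between two deterministic linear programs. Each bound follows by substituting into that inequality, applying the bounds on the solutions, and averaging. The original proof is already elementary, so the gain is in economy: the duality argument is made once, with one auxiliary term in place of four, and before any integration.

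Section 2 reviews earlier work, and Section 3 describes the model. Section 4 states the bounds, Section 5 compares the proofs, and Section 6 concludes. The complete proof of the main result is Appendix A.

## 2 Literature Review

The idea of weighting constraint violations by bounds on optimal solutions appears in the work of Zipkin [3, 4] on aggregated linear programs. Birge [5] carried it over to stochastic programs with random right hand sides.

Wright [6] allowed random costs and constraint coefficients. He restricted the primal or dual variables in the Lagrangian of the whole stochastic program to a coarser information structure, and compared the resulting partially aggregated problems. According to [2], this gives a more compact proof when the representatives are conditional means. It does not cover other representatives, and [2] also adds equality constraints and nonzero lower bounds on the dual variables. Morton and Wood [7] obtained related bounds by restricting a penalty reformulation of the primal problem and a reformulation of the dual. A recent survey of bounding methods is [8].

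A separate line of work studies how the value of a saddle point problem changes with its data. The standard device is to pair the minimizer of one problem with the maximizer of another. It underlies the marginal value theorems of Mills [9] and Williams [10] and the saddle point envelope theorem of Milgrom and Segal [11]. Inequality (7) below is the linear programming form of this device, and I do not claim it as new. For fixed costs and a fixed recourse matrix, it is the usual subgradient inequality. Peyrousset and Tran [12] use that case to compare pairs of scenarios, and then integrate to obtain stability estimates.

The contribution of this article is the observation that the two bounds of [2], in their full generality, come from this one inequality read in its two orders. The bounds themselves, and the componentwise estimate that produces their positive parts, belong to the earlier work.

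## 3 Two-stage Stochastic Linear Program

In the notation of [2], the problem is

$$
\min\{\,z(x)=cx+Q(x)\;:\;Ax=b,\ x\ge 0\,\},\qquad Q(x)=\int_\Xi Q(x,\xi)\,d\mu. \tag{1}
$$

The data vector $\xi=(h,T,W,q)$ has distribution $\mu$ and support $\Xi$, and

$$
Q(x,\xi)=\min\{\,qy\;:\;Wy=r,\ y\ge 0\,\},\qquad r=h-Tx. \tag{2}
$$

Costs and dual variables are row vectors. Right hand sides and primal variables are column vectors. Vector inequalities and the positive part $[\cdot]^+$ are taken componentwise.

Call a data vector *solvable at $x$* if problem (2) has an optimal solution. The strong duality theorem [13, Theorem 4.4] states that the dual problem $\max\{\pi r:\pi W\le q\}$ then has an optimal solution with the same value. Hence any optimal solutions $y^*=y^*(x,\xi)$ and $\pi^*=\pi^*(x,\xi)$ satisfy

$$
Wy^*=r,\qquad y^*\ge 0,\qquad \pi^*W\le q,\qquad Q(x,\xi)=qy^*=\pi^*r. \tag{3}
$$

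When there are several optimal solutions, any choice may be fixed.

## 4 Partition Bounds

Partition $\Xi$ into measurable cells $S^1,\dots,S^\nu$ with probabilities $p^k$, ignoring cells of probability zero. For integrable $\xi$, write

$$
\xi^k=E[\xi\mid\xi\in S^k]=(h^k,T^k,W^k,q^k),\qquad r^k=h^k-T^kx.
$$

Each cell has two representatives, whose hatted components may be chosen freely:

$$
\hat\xi^{k,1}=(h^k,T^k,\hat W^{k,1},\hat q^{k,1}),\qquad
\hat\xi^{k,2}=(\hat h^{k,2},\hat T^{k,2},\hat W^{k,2},q^k). \tag{4}
$$

The bounds on the optimal solutions are finite vectors such that, for all $\xi\in S^k$,

$$
y^{k,LB}\le y^*(x,\xi)\le y^{k,UB},\qquad
\pi^{k,LB}\le \pi^*(x,\xi)\le \pi^{k,UB}. \tag{5}
$$

The error terms are built from two affine functions of $\xi$:

$$
\begin{aligned}
d^k&=\pi^*(x,\hat\xi^{k,1})(W-\hat W^{k,1})-(q-\hat q^{k,1}),\\
e^k&=(h-\hat h^{k,2})-(T-\hat T^{k,2})x-(W-\hat W^{k,2})\,y^*(x,\hat\xi^{k,2}).
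\end{aligned} \tag{6}
$$

**Proposition 1** (Gose and Denton [2]). *Let $\xi$ be integrable, and fix a first stage solution $x$. Suppose that every outcome in $\Xi$ and every representative in (4) is solvable at $x$, and that the finite bounds (5) hold. Then*

$$
\sum_{k=1}^{\nu}p^kQ(x,\hat\xi^{k,1})-\epsilon_1^\nu
\;\le\; Q(x)\;\le\;
\sum_{k=1}^{\nu}p^kQ(x,\hat\xi^{k,2})+\epsilon_2^\nu,
$$

*where*

$$
\begin{aligned}
\epsilon_1^\nu&=\sum_{k=1}^{\nu}\int_{S^k}\Big([d^k]^+y^{k,UB}-[-d^k]^+y^{k,LB}\Big)\,d\mu,\\
\epsilon_2^\nu&=\sum_{k=1}^{\nu}\int_{S^k}\Big(\pi^{k,UB}[e^k]^+-\pi^{k,LB}[-e^k]^+\Big)\,d\mu.
\end{aligned}
$$

*Proof.* The proof is given in Appendix A. □

Writing out the inner products gives exactly the error terms of [2]. The assumptions of [2] also imply those above. There, $h$ is integrable and the other data are bounded, optimal solutions exist on all of $\Xi$, and the representatives are solvable because they lie in their cells.

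All the integrals exist. The integrands in the error terms are continuous and grow at most linearly in $\xi$. By (5), the function $Q(x,\xi)=qy^*(x,\xi)$ also grows at most linearly. It is measurable on $\Xi$ because its sublevel sets are projections of closed sets in $(\xi,y)$, and hence countable unions of compact sets.

Both bounds come from the following comparison. If $\xi$ and $\xi'$ are solvable at $x$, and $\pi=\pi^*(x,\xi)$ and $y'=y^*(x,\xi')$, then

$$
Q(x,\xi)-Q(x,\xi')\;\le\;\pi(r-r')+(q-q')y'-\pi(W-W')y', \tag{7}
$$

where primes mark the data of $\xi'$.

Inequality (7) also explains the form of (4). When the representative is in the second position, $y'$ is known and $\pi$ is not. The only term without $\pi$ is $(q-q')y'$, and choosing the mean cost makes it average to zero. When the representative is in the first position, $y'$ is the unknown. The only term without $y'$ is $\pi(r-r')$, and choosing the mean right hand side makes it average to zero.

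The optimality gap bound of [2] follows as it does there. Let $z^\nu(x)=cx+\sum_k p^kQ(x,\xi^k)$. Let $x^*$ and $x^{\nu*}$ minimize $z$ and $z^\nu$, respectively, over the first stage feasible set.

**Corollary 1** (Gose and Denton [2]). *Let $\xi$ be integrable, with $W$ and $q$ constant. Suppose that the minimizers $x^*$ and $x^{\nu*}$ exist, and that at each of them every outcome is solvable and finite bounds (5) hold. Then*

$$
z^\nu(x^{\nu*})\le z(x^*)\le z(x^{\nu*})\le z^\nu(x^{\nu*})+\epsilon_2^\nu,
$$

*where $\epsilon_2^\nu$ is evaluated at $x=x^{\nu*}$ and $\hat\xi^{k,2}=\xi^k$.*

*Proof.* The proof is given in Appendix B. □

## 5 Comparison of Proofs

The only earlier proof of the full proposition that I know is Appendix A of [2]. Its lower bound starts from the integrated primal objective, and its upper bound starts from the integrated dual objective. Each half inserts a sum of integrals that vanishes and another of known sign, and then regroups the result. Table 1 summarizes the differences. Both proofs use strong duality, conditional means, and the same componentwise estimate.

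| | Proof in [2] | Proof in Appendix A |
|---|---|---|
| Duality computations | Two, one for each bound | One, substituted into twice |
| Auxiliary terms inserted | Four sums of integrals | One nonnegative number |
| $y^*(x,\xi)$ and $\pi^*(x,\xi)$ under an integral sign | Yes | No |
| Measurable choice of optimal solutions | Used | Not needed |

Table 1: The two proofs of Proposition 1.

Compared with the approaches of [6] and [7], the present proof needs no Lagrangian over policies, no partially aggregated problems, and no penalty reformulation. Unlike [6], it covers free representatives, and these cost no additional step because (7) holds for any two solvable data vectors. My descriptions of [6] and [7] rest on their abstracts and on the account in [2], so this last comparison concerns method and scope and is not a line-by-line one.

## 6 Conclusions

For integrable data, solvable outcomes and representatives, and optimal solutions bounded on each cell, both Gose–Denton bounds are averages of one comparison between two linear programs. The comparison takes three lines to prove and shows why the two representatives carry different conditional means. The error terms are unchanged, so the methods of [2] for computing the bounds (5) apply as before.

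## A Proof of Proposition 1

Let $\xi$ and $\xi'$ be solvable at $x$, and put $\pi=\pi^*(x,\xi)$ and $y'=y^*(x,\xi')$. Then

$$
\begin{aligned}
Q(x,\xi)-Q(x,\xi')&=\pi r-q'y'\\
&\le \pi r-q'y'+(q-\pi W)y'\\
&=\pi(r-r')+(q-q')y'-\pi(W-W')y'.
\end{aligned}
$$

The first line is strong duality, the second uses $\pi W\le q$ and $y'\ge0$, and the third uses $W'y'=r'$. This proves (7).

For $\xi\in S^k$, apply (7) to the ordered pairs $(\hat\xi^{k,1},\xi)$ and $(\xi,\hat\xi^{k,2})$. In the notation (6), this gives

$$
\begin{aligned}
Q(x,\hat\xi^{k,1})-Q(x,\xi)&\le \pi^*(x,\hat\xi^{k,1})(r^k-r)+d^k\,y^*(x,\xi),\\
Q(x,\xi)-Q(x,\hat\xi^{k,2})&\le (q-q^k)\,y^*(x,\hat\xi^{k,2})+\pi^*(x,\xi)\,e^k.
\end{aligned}
$$

For real numbers $t$ and $l\le v\le u$, we have $vt\le u[t]^+-l[-t]^+$. By (5), the last terms in the two lines may therefore be replaced by the integrands of $\epsilon_1^\nu$ and $\epsilon_2^\nu$, respectively. The first term on each right hand side integrates to zero over $S^k$, since $r^k$ and $q^k$ are conditional means. Integrating over $S^k$ and summing over $k$ gives both bounds. □

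## B Proof of Corollary 1

At either minimizer, each $\xi^k$ is solvable, even if it lies outside $\Xi$. Its primal problem is feasible because $r^k$ is a mean of points in the closed convex cone $\{Wy:y\ge0\}$. Its dual problem is feasible because the dual constraints are the same for all outcomes.

Take $\hat\xi^{k,1}=\hat\xi^{k,2}=\xi^k$. Since $W$ and $q$ are constant, $d^k=0$ and so $\epsilon_1^\nu=0$. Hence

$$
z^\nu(x^{\nu*})\le z^\nu(x^*)\le z(x^*)\le z(x^{\nu*})\le z^\nu(x^{\nu*})+\epsilon_2^\nu.
$$

The first and third inequalities express optimality. The second and fourth are Proposition 1 at $x^*$ and $x^{\nu*}$, respectively. □
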